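# THE PRICE OF SOURCE PRIVACY IN DISTRIBUTED LOW-RANK REGRESSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The fast DeFW algorithm of Wai, Scaglione, Lafond and Moulines aims at *source privacy*: the messages should not reveal which agent holds which observation. This appears weaker than differential privacy, since it allows the pooled data to be published. We formalize it for a computationally unbounded observer whose tapped links split the agents into $K\ge2$ groups with no shared secrets. For $\epsilon\le1$, every $(\epsilon,\delta)$-source private protocol is then $(3\epsilon,\delta')$-differentially private, where $\delta'$ is a term exponentially small in $K$ plus a term nearly linear in $\delta$. We also determine, up to logarithmic factors, the best source private accuracy for completing a bounded $m\times m$ matrix from $n\ll m^2$ uniform samples. If $N$ agents hold equal shares, all links are tapped, the estimate is public, $\epsilon\le 1$ and $0<\delta\le\epsilon/n$, then the effective sample size falls from $n$ to $\epsilon n/\sqrt N$. A noisy block power method attains this limit without spectral gap or incoherence assumptions.

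***Index Terms*—** source privacy, differential privacy, lower bounds, matrix completion, power method

## 1. INTRODUCTION

Privacy is a main reason to fit a low-rank model without collecting the data in one place. The fast decentralized Frank-Wolfe (F-DeFW) algorithm [1] solves trace-norm constrained regression by exchanging products of local gradients with randomly initialized vectors. Its authors prove convergence under a spectral gap assumption. They also argue informally that the algorithm is source privacy preserving, so that the ownership of the observations stays hidden.

This paper asks how much source privacy *any* algorithm can offer. The regression objective depends only on the pooled observations, so even its exact minimizer says nothing about ownership. One might therefore hope to avoid the loss of accuracy that differential privacy (DP) [2] imposes. Lower bounds for DP do not exclude this, because they assume that the observations themselves are hidden.

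The answer depends on the links that the observer cannot read. If they connect all the agents to be protected, perfect source privacy is free. Otherwise they form $K\ge2$ groups, and we prove the following.

- **Hiding the owner of a record forces hiding the record** (Theorem 1). For $\epsilon\le1$, source privacy implies DP, with a failure probability governed by $K$ and $\delta$. This holds for every task and any amount of interaction. When $\delta=0$, the DP parameter tends to the same $\epsilon$ as $K$ grows.
- **Two groups already force an error floor** (Theorem 2). For bounded rank-$r$ matrices and small $\delta$, every estimate available to the observer has mean square error $\Omega(\min\{1,rm/n_{\rm eff}\})$, provided $n_{\rm eff}\ll m^2$. Here $n_{\rm eff}$ is an explicit function of $\epsilon$ and the group sizes. On the trace-norm ball, the floor is the square root of this quantity.
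- **The floor is tight** up to logarithmic factors when $\epsilon\le1$, $\delta>0$, $n\le m^2$ and the groups are known (Theorem 3).

**Notations —** We write $[N]=\{1,\dots,N\}$. The spectral, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The smallest singular value of $A$ is $s_{\min}(A)$, and $A^+$ is its pseudoinverse. For densities, $h(p,p')=\|\sqrt p-\sqrt{p'}\|_{L^2}$, so the total variation distance satisfies $\mathrm{TV}\le h$. The letters $c,C$ denote positive absolute constants that may change from line to line.

### 1.1. Related Works

Our definition follows the treatment of anonymous channels by indistinguishability [3, 4]. Chaum [5] obtains anonymity from shared keys and identifies the role of the components of the key graph. Anonymous channels yield key agreement [6], which explains why perfect anonymity needs some secret. Cryptogenography [7] shows that partial anonymity is possible without one. Shuffling [8] assumes an anonymous channel in order to amplify DP. We know of no earlier result that derives DP from approximate source privacy.

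The $\sqrt N/\epsilon$ cost of distributed DP is known for counting [9], and there are estimation lower bounds for interactive and multi-record settings [10, 11]. All of these assume DP. Our proof of Theorem 2 uses the Hellinger inequalities of Bar-Yossef et al. [12] and Jayram [13], which were brought to distributed estimation in [14]. The hard matrices are a variant of the block construction in [15].

Private matrix completion is studied in [16, 17] under user-level joint DP, which is a different notion. Our algorithm is a noisy power method [18] with oversampling [19] and the row-norm sensitivity bound of [20]. The guarantees in [18–21] depend on a spectral gap and on coherence. Our analysis needs only bounded entries.

## 2. SOURCE PRIVATE LOW RANK REGRESSION

Consider $N$ agents on a connected graph. Each holds a nonempty list of records, of public length, and there are $n$ records in total. An *input* $x$ is any assignment of records to these $n$ positions, with repetitions allowed.

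A *protocol* has finitely many rounds. In each round, an agent sends its neighbors arbitrary messages, possibly real-valued. These are computed from its records, its private coins, the public coins and the messages it has received. The private coins of different agents are independent.

A passive observer reads a set of *tapped* links. It may also control some *curious* agents, whose records and coins it knows and whose links are all tapped. Its *view* consists of this information and the public coins, and has law $P_x$ on input $x$.

The untapped links split the non-curious agents into connected components, which we call *groups* $1,\dots,K$. A key shared by two agents is modeled as an untapped link. Group $j$ holds $n_j$ records, and the curious agents together hold $n_0$. No formal definition of source privacy is given in [1], and we adopt the following one.

**Definition 1** *Consider the requirement*
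$$P_x(E)\le e^\epsilon P_{x'}(E)+\delta\quad\text{for all events }E. \tag{1}$$
*A protocol is $(\epsilon,\delta)$-source private if (1) holds whenever $x'$ is obtained from $x$ by exchanging two records held by different non-curious agents. It is $(\epsilon,\delta)$-DP if (1) holds whenever $x'$ is obtained by replacing one record of a non-curious agent.*

An exchange consists of two replacements. Hence $(\epsilon,\delta)$-DP implies $(2\epsilon,(1+e^\epsilon)\delta)$-source privacy.

As in [1], our application is matrix completion. We use the following model for $\theta\in[-1,1]^{m\times m}$, where $m\ge2$.

**H1** *The records are i.i.d. triples $(k,l,Y)$, where $(k,l)$ is uniform on $[m]^2$, $|Y|\le1$ and $\mathbb E[Y\mid k,l]=\theta_{kl}$.*

For $r\in[m]$, let $\mathcal R_r$ be the set of such matrices with rank at most $r$. Let $\mathcal T_r\supseteq\mathcal R_r$ be the set of those with $\|\theta\|_*\le m\sqrt r$. We measure an estimate by
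$$\mathrm{MSE}(\hat\theta)=\frac{\|\hat\theta-\theta\|_F^2}{m^2},\qquad F(\hat\theta)=\frac1n\sum_{s=1}^n\big(Y_s-\hat\theta_{k_sl_s}\big)^2 .$$
Up to scaling, $F$ is the square loss that [1] minimizes over a trace-norm ball.

The lower bounds rest on the standard product structure of protocols. Treat the curious agents as group $0$, and list the view as a sequence of *items*. The public coins come first, followed by the records and coins of group $0$. Then come the messages sent on tapped links, round by round and, within a round, group by group.

**Lemma 1** *Restrict each group $j$ to a finite set of inputs $x_j$. There are a probability measure $Q$ on views and nonnegative functions $\lambda_j^t(x_j)$ of the first $t$ items such that, under $P_x$, these items have $Q$-density $\prod_j\lambda^t_j(x_j)$. Moreover, $\lambda_j^0=1$. At each step only the factors of the speaking group change, and they are multiplied by numbers whose average over $x_j$ is one.*

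*Proof:* By induction, given the earlier items, the coins of the groups are independent, and the law of group $j$'s coins depends on $x$ only through $x_j$. Indeed, a new item is a function of the speaker's input, the speaker's coins and the earlier items. Conditioning on it therefore affects only the speaker's coins.

Thus the conditional law of each item depends only on the speaker's input. Let $Q$ use the average of these conditional laws over that input. Take $\lambda_j^t$ to be the product of the conditional densities of the items sent by group $j$. **Q.E.D.**

## 3. MAIN RESULTS

### 3.1. Source privacy implies differential privacy

**Theorem 1** *Let $0<\eta\le\epsilon\le1$, and let $J$ be an integer with $2\le J\le K$. Every $(\epsilon,\delta)$-source private protocol is $(\epsilon+2\eta,\delta')$-DP, where*
$$\delta'=CJ^2e^{-cJ\eta/\epsilon}+\frac{CJ^6\delta}{\epsilon\eta}. \tag{2}$$

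Take $\eta=\epsilon$, and let $J$ be the smaller of $K$ and a large multiple of $\log(2/\delta)$. This gives $(3\epsilon,\delta')$-DP with
$$\delta'\le CK^2e^{-cK}+C\epsilon^{-2}\delta\log^6(2/\delta).$$
For $\delta=0$, the choice $\eta=\epsilon/\sqrt K$ gives $\big((1+2/\sqrt K)\epsilon,\ CK^2e^{-c\sqrt K}\big)$-DP. Neither bound depends on the number of rounds or on the set of possible records.

The idea is that evidence favoring record $a$ over record $a'$ in one group must be matched in every other group, or else the observer could detect an exchange. Since the groups use independent coins, such unanimity is exponentially unlikely.

*Proof:* Let $x,x'$ differ at one position, say in group $1$, where they hold $a_1$ and $b$ respectively. Choose one position in each of the groups $2,\dots,J$, and let $a_j$ be the record of $x$ at that position. Freeze all other records, and let the chosen positions range over $S=\{a_1,\dots,a_J,b\}$.

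Lemma 1 gives factors $\lambda_j^t(a)$ for $j\in[J]$ and $a\in S$. The density under $x$ is $p_t=\prod_j\lambda_j^t(a_j)$. Set
$$\epsilon_1=\epsilon+2\eta,\qquad \epsilon_2=2\epsilon+3\eta .$$

Call group $j$ *$\beta$-flat* at time $t$ if $\lambda_j^t(a)\le e^\beta\lambda_j^t(a')$ for all $a,a'\in S$. Let $\tau$ be the first time at which some group is not $\epsilon_1$-flat. On $\{\tau=\infty\}$, the final density under $x$ is at most $e^{\epsilon_1}$ times that under $x'$. It therefore suffices to show that $P_x(\tau<\infty)\le\delta'$.

On $\{\tau<\infty\}$, let $I$ be the speaker at time $\tau$. Let $A$ maximize and $A'$ minimize $\lambda_I^\tau$ over $S$, with a fixed rule for ties. The other groups are still $\epsilon_1$-flat. By the last assertion of Lemma 1 and induction, all their factors are positive, and so is $\lambda_I^\tau(A)$. Below, factors without a superscript are evaluated at time $\tau$.

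*Step 1: the other groups agree with group $I$.* Let $\mathcal V$ be the event that $\tau<\infty$ and, for some $j\ne I$,
$$\lambda_I(A)\lambda_j(A')>e^{\epsilon+\eta}\lambda_I(A')\lambda_j(A). \tag{3}$$
Put $\bar p=\lambda_I(A)\prod_{j\ne I}\lambda_j(a_j)$, so that $\bar p\ge p_\tau$. We claim that
$$\mathbb E_Q[\bar p\,1_{\mathcal V}]\le\delta_1:=\frac{J^2(J+1)^2e^{\epsilon_1}\delta}{1-e^{-\eta}} . \tag{4}$$

Fix $i\neq j$ and $a,a'\in S$. Let $E$ be the event that $\tau<\infty$, $(I,A,A')=(i,a,a')$, and (3) holds for $j$. Let $y$ be the input $x$ with $a$ placed in group $i$ and $a'$ in group $j$. Let $y'$ be $y$ with these two records exchanged.

The event $E$ is determined at time $\tau$, so (3) gives $P_{y'}(E)\le e^{-\epsilon-\eta}P_y(E)$. Source privacy then gives $P_y(E)\le e^{-\eta}P_y(E)+\delta$. Since group $j$ is $\epsilon_1$-flat, $\bar p$ is at most $e^{\epsilon_1}$ times the density under $y$ on $E$. Summing over $i,j,a,a'$ proves (4).

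Now suppose that $\tau<\infty$ and $\mathcal V$ does not occur. Then $\lambda_I(A')>0$. Combining the failure of (3) with the definition of $\tau$, we obtain
$$\text{every group }j\text{ is }\epsilon_2\text{-flat and satisfies }\lambda_j(A)\ge e^\eta\lambda_j(A'). \tag{5}$$

*Step 2: agreement is unlikely.* Fix $a,a'\in S$, let $\alpha=1/(2(e^{\epsilon_2}-1))$, and define
$$\phi_j^t=\lambda_j^t(a_j)+\alpha\big(\lambda_j^t(a)-\lambda_j^t(a')\big),\qquad Z_t=\prod_{j=1}^J\phi_j^t .$$
Expanding the product writes $Z_t$ as a linear combination of densities of the first $t$ items. Hence $Z_t$ is a $Q$-martingale, and $Z_0=1$. Whenever group $j$ is $\epsilon_2$-flat, we have $\phi_j^t\ge\lambda_j^t(a_j)/2$.

Let $E_{a,a'}=\{\tau<\infty,\ A=a,\ A'=a'\}\setminus\mathcal V$. On this event, (5) gives
$$Z_\tau\ge Mp_\tau,\qquad M:=(1+\gamma)^J,\qquad \gamma:=\alpha(e^\eta-1)e^{-\epsilon_2}.$$
Let $\zeta$ be the earliest of $\tau$, the first time at which $Z_t\ge Mp_t$, and the end of the protocol. Then $E_{a,a'}\subseteq\{Z_\zeta\ge Mp_\zeta\}$.

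The value $Z_\zeta$ can be negative only if $\zeta=\tau$ and $\mathcal V$ occurs. In that case $Z_{\tau-1}<Mp_{\tau-1}$, and group $I$ was $\epsilon_1$-flat at time $\tau-1$. Consequently,
$$0\le\prod_{j\ne I}\phi_j^\tau\le2M\prod_{j\ne I}\lambda_j(a_j).$$
We also have $\phi_I^\tau\ge-\alpha\lambda_I(A)$. Hence the negative part of $Z_\zeta$ is at most $2M\alpha\,\bar p\,1_{\mathcal V}$. Optional stopping gives $\mathbb E_QZ_\zeta=1$, so by (4),
$$P_x(E_{a,a'})\le\frac{\mathbb E_Q[(Z_\zeta)_+]}{M}\le\frac1M+2\alpha\delta_1 .$$

Summing over $a,a'$ and adding $P_x(\mathcal V)\le\delta_1$ yields
$$P_x(\tau<\infty)\le\delta_1+(J+1)^2\big((1+\gamma)^{-J}+2\alpha\delta_1\big).$$
For $\eta\le\epsilon\le1$, we have $\alpha\le1/(4\epsilon)$, $c\eta/\epsilon\le\gamma\le1$ and $\delta_1\le CJ^4\delta/\eta$. This proves (2). **Q.E.D.**

### 3.2. Lower bound for matrix completion

Theorem 1 is informative when $K$ is large. We now give a direct argument that applies as soon as $K=2$. Define
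$$\bar\epsilon=2\sinh(\epsilon/2),\qquad\Lambda=\Big(\sum_{j=1}^Kn_j^2\Big)^{1/2},\qquad n_{\rm eff}=\min\{n,\ n_0+\bar\epsilon\Lambda\}. \tag{6}$$
Note that $\epsilon\le\bar\epsilon$ always, and that $\bar\epsilon\le1.1\epsilon$ for $\epsilon\le1$.

Write $P_\mu$ for the law of the view when the records are i.i.d. with law $\mu$. The next result shows that records occurring with probability well below $1/n_{\rm eff}$ are invisible to the observer.

**Proposition 1** *Let $K\ge2$ and let the protocol be $(\epsilon,\delta)$-source private. Let $\mu,\nu$ be finitely supported, and put $\mu_q=(1-q)\mu+q\nu$. For $0\le q\le1/2$,*
$$h^2(P_\mu,P_{\mu_q})\le8n_0q+\Lambda^2\big(64q\delta+8q^2\bar\epsilon^2\big).$$

*Proof:* We change the law of one record, then of one group, and then of all groups.

*One record.* Take positions $s,s'$ in two different groups among $1,\dots,K$. Draw all other records independently from arbitrary fixed, finitely supported laws. Let $p_{uv}$ be the density of the view when record $s$ has law $\mu_u$ and record $s'$ has law $\mu_v$.

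Averaging in Lemma 1 shows that $p_{uv}=f_u^2g_v^2$ for some $f_u,g_v\ge0$. As in [12], for every $q\in[0,1]$,
$$\begin{aligned}h^2(p_{00},p_{q0})+h^2(p_{0q},p_{qq})&=4-2\int f_0f_q(g_0^2+g_q^2)\\&\le4-4\int f_0f_qg_0g_q=2h^2(p_{q0},p_{0q}).\end{aligned} \tag{7}$$

The inputs behind $p_{10}$ and $p_{01}$ can be coupled by an exchange. These two densities therefore satisfy (1) in both directions. Put
$$\psi=\min\{p_{10},e^\epsilon p_{01}\},\qquad\psi'=\min\{p_{01},e^\epsilon p_{10}\}.$$
Each truncation removes mass at most $\delta$, and $\psi,\psi'$ are within a factor $e^\epsilon$ of each other. Therefore
$$(\psi-\psi')^2\le\bar\epsilon^2\psi\psi'\le\bar\epsilon^2p_{10}p_{01}=\bar\epsilon^2p_{00}p_{11}. \tag{8}$$

We have $p_{q0}=(1-q)p_{00}+qp_{10}$. Replacing $p_{10}$ by $\psi$ in this expression moves it by at most $\sqrt{q\delta}$ in the distance $h$. The same holds for $p_{0q}$ and $\psi'$. By (8), the squared distance between the two modified densities is at most
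$$\int_{p_{00}>0}\frac{q^2(\psi-\psi')^2}{4(1-q)p_{00}}\le\frac{q^2\bar\epsilon^2}2 .$$
Together with (7), this gives
$$h^2(p_{00},p_{q0})\le2\big(2\sqrt{q\delta}+q\bar\epsilon/\sqrt2\big)^2\le16q\delta+2q^2\bar\epsilon^2. \tag{9}$$
For later use, the same truncation gives $h(p_{10},p_{01})\le2\sqrt\delta+e^{\epsilon/2}-1$. Applying (7) with $q=1$ then yields
$$h(p_{00},p_{10})\le\sqrt2\,\big(2\sqrt\delta+e^{\epsilon/2}-1\big). \tag{10}$$

*One group.* For $B\subseteq\{0,\dots,K\}$, let $p_B$ be the density when the groups in $B$ draw from $\mu_q$ and the others draw from $\mu$. Put $D(B)=h^2(p_\emptyset,p_B)$. Changing one record at a time in (9), the triangle inequality gives
$$D(\{j\})\le n_j^2(16q\delta+2q^2\bar\epsilon^2)\qquad(j\ge1).$$
For the curious agents, $h^2\le2\,\mathrm{TV}$ gives $D(\{0\})\le2n_0q$.

*All groups.* It remains to show that $D(\{0,\dots,K\})\le4\sum_jD(\{j\})$. We recall the argument of [13]. For disjoint $B,B'$, Lemma 1 gives $p_Bp_{B'}=p_\emptyset p_{B\cup B'}$, and so $D(B\cup B')=h^2(p_B,p_{B'})$. Since $h$ is a Hilbert space distance, any disjoint sets $B_1,\dots,B_\ell$ satisfy
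$$\sum_{i<j}D(B_i\cup B_j)\le\ell\sum_iD(B_i).$$
For even $\ell$, a uniformly random perfect matching contains each pair with probability $1/(\ell-1)$. We can therefore merge the sets in pairs while multiplying $\sum_iD(B_i)$ by at most $\ell/(\ell-1)$.

Pad the singletons with empty sets until their number is a power of two, and merge repeatedly. The total factor is at most $\prod_{i\ge1}(1-2^{-i})^{-1}<4$. **Q.E.D.**

**Theorem 2** *Suppose that $K\ge2$, $\epsilon>0$, $\delta\le\epsilon/n$ and $n_{\rm eff}\le10^{-4}m^2$. Let $\hat\theta$ be any function of the view of an $(\epsilon,\delta)$-source private protocol. Under H1, even with noiseless observations $Y=\theta_{kl}$:*

- *(Rank constraint)* $\displaystyle\ \sup_{\theta\in\mathcal R_r}\mathbb E\,\mathrm{MSE}(\hat\theta)\ge c\min\{1,\ rm/n_{\rm eff}\}$.
- *(Trace-norm constraint)* $\displaystyle\ \sup_{\theta\in\mathcal T_r}\mathbb E\,\mathrm{MSE}(\hat\theta)\ge c\min\{1,\ \sqrt{rm/n_{\rm eff}}\}$.

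*If also $n_0=0$, $\epsilon\le0.1$ and $\delta\le10^{-3}$, then both bounds hold for the training loss $\mathbb EF(\hat\theta)$, although $F(\theta)=0$.*

The theorem covers estimates that are published or held by a curious agent. It also covers estimates that can be recomputed from the tapped messages, as the F-DeFW iterates can when all links are tapped.

*Proof:* Let $g=\min\{m,\lfloor10^{-4}m^2/n_{\rm eff}\rfloor\}\ge1$, and fix an integer $1\le\rho\le m/g$. Divide the first $\rho g$ rows into $\rho$ bands of $g$ rows each. A *cell* is the intersection of a band with a column.

For $z\in\{\pm1\}^{\rho\times m}$, let $\theta_z$ take the corresponding sign on each cell and vanish on the remaining rows. Then
$$\operatorname{rank}\theta_z\le\rho,\qquad\|\theta_z\|_*\le\sqrt\rho\,\|\theta_z\|_F=\rho\sqrt{gm}.$$
A record falls in a given cell with probability $q=g/m^2\le\min\{1/2,\,10^{-4}/n_{\rm eff}\}$.

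Let $z,z'$ differ in one cell, and let $\mu$ be the law of a record conditioned to fall outside that cell. Under both $z$ and $z'$, the record law has the form $\mu_q$ with this same $\mu$.

If $n_{\rm eff}=n$, then $\mathrm{TV}(P_\mu,P_{\mu_q})\le nq\le0.1$. Otherwise, each of $n_0q$, $\Lambda q\bar\epsilon$ and $\Lambda^2q\delta$ is at most $10^{-4}$, where the last bound uses $\Lambda\delta\le\epsilon$. Proposition 1 then gives $\mathrm{TV}(P_\mu,P_{\mu_q})\le0.1$ again. In both cases, the views under $z$ and $z'$ are within total variation $0.2$.

For any statistic $t$ and any laws $P_+,P_-$,
$$\tfrac12\mathbb E_+(t-1)^2+\tfrac12\mathbb E_-(t+1)^2\ge1-\mathrm{TV}(P_+,P_-). \tag{11}$$
Apply (11) to each of the $\rho gm$ entries in the bands, and average over uniform $z$. This gives $\mathbb E\,\mathrm{MSE}\ge0.8\,\rho g/m$. We now choose $\rho$ for each class.

- For $\mathcal R_r$, take $\rho=\min\{r,\lfloor m/g\rfloor\}$. Then $\rho g/m\ge\frac12\min\{1,rg/m\}$.
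- For $\mathcal T_r$, take $\rho=\min\{\lfloor\sqrt{rm/g}\rfloor,\lfloor m/g\rfloor\}$. Then $\|\theta_z\|_*\le m\sqrt r$ and $\rho g/m\ge\frac12\min\{1,\sqrt{rg/m}\}$.

Since $g/m\ge c\min\{1,m/n_{\rm eff}\}$, both claims follow.

For the training loss, note that $\mathbb EF(\hat\theta)$ is the average, over positions $s$ and entries $(k,l)$, of
$$\mathbb E\big[(\hat\theta_{kl}-\theta_{kl})^2\ \big|\ (k_s,l_s)=(k,l)\big].$$
Apply (10) with $\mu$ equal to the record law under $z$ and with $\nu$ a point mass. It shows that the conditioning moves the view by at most $0.17$ in total variation. Hence (11) applies to the conditional laws with $\mathrm{TV}\le0.2+2(0.17)$. We obtain $\mathbb EF\ge0.46\,\rho g/m$. **Q.E.D.**

### 3.3. A matching block power method

Like the power method in [1], our algorithm works with the symmetric matrix
$$\Theta=\begin{pmatrix}0&\theta\\\theta^\top&0\end{pmatrix}.$$
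It multiplies $w$ vectors at once, where $w$ is a multiple of $4$. The records in use are held by $J$ *leaders*. They are divided in advance, by position, into $T+1$ batches of $b$ records each, where $T=\lceil\log_2m\rceil+4$. Set
$$\sigma=\sqrt{m/w},\qquad\xi=m/\sqrt w,\qquad\beta=6\sqrt{w/m},$$
and write $\mathrm{orth}(X)=X(X^\top X)^{-1/2}$.

---
**Algorithm 1** Noisy block power method.

1. Draw a public $2m\times w$ matrix $X_0$ with i.i.d. $\mathcal N(0,\sigma^2)$ entries. Set $V_0=\mathrm{orth}(X_0)$.
2. **For** $t=1,\dots,T+1$:
   - If a row of $V_{t-1}$ has norm greater than $\beta$, return $0$.
   - Each leader $j$ publishes
   $$\frac{m^2}b\sum Y\,(e_ke_{m+l}^\top+e_{m+l}e_k^\top)V_{t-1}+G_{t,j}.$$
   The sum is over its records $(k,l,Y)$ in batch $t$, and $G_{t,j}$ has i.i.d. $\mathcal N(0,\sigma^2/J)$ entries.
   - Let $X_t$ be the sum of these messages. Set $V_t=\mathrm{orth}(X_t)$.
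3. **Return** the upper right $m\times m$ block $\tilde\theta$ of $X_{T+1}V_T^\top$.
---

The noise also keeps $s_{\min}(X_t)$ large. This keeps the rows of $V_t$ short, which limits the influence of any one record.

**Proposition 2** *There are absolute constants $C_1,c_1$ such that the following holds under H1. If*
$$C_1\log m\le w\le m/8\qquad\text{and}\qquad w\le\frac{c_1b}{m\log m}, \tag{12}$$
*then $\|\tilde\theta-\theta\|\le237\xi$ with probability at least $1-C/m$.*

*Proof:* We use two standard bounds.

- [22] Let $W_i$ be independent centered $d_1\times d_2$ matrices with $\|W_i\|\le L$. Suppose that $\sum\mathbb EW_iW_i^\top$ and $\sum\mathbb EW_i^\top W_i$ both have norm at most $v$. Then $\Pr(\|\sum W_i\|\ge u)\le(d_1+d_2)\exp(-u^2/(2v+2Lu/3))$.
- [23] The singular values of a standard Gaussian $d_1\times d_2$ matrix with $d_1\ge d_2$ all lie within $\sqrt{d_2}+u$ of $\sqrt{d_1}$, except with probability $2e^{-u^2/2}$.

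*Noise in one step.* Condition on the past, and suppose that the rows of $V=V_{t-1}$ have norm at most $\beta$. Write $X=X_t=\Theta V+E$ with $E=\Delta+G$. Here $\Delta$ is the centered sampling error, and $G$ has i.i.d. $\mathcal N(0,\sigma^2)$ entries.

Let $A$ be a fixed matrix with $a$ orthonormal columns. Then $A^\top\Delta$ is the centered sum of $b$ independent terms $(m^2/b)Y(A^\top e_k)(e_{m+l}^\top V)$, plus a similar sum with the two indices exchanged. For each sum we may take $v=m^2\max\{a,w\}/b$ and $L=2m^2\beta/b$.

For $u=\sigma\sqrt{\max\{a,w\}}/40$, both $u^2/v$ and $u/L$ are at least $cb/(mw)$. By (12) with $c_1$ small,
$$\|A^\top\Delta\|\le\tfrac1{20}\sigma\sqrt{\max\{a,w\}} \tag{13}$$
holds except with probability $Cm^{-4}$.

Let $U_1$ contain orthonormal eigenvectors of $\Theta$ for the $w/4$ eigenvalues of largest magnitude, and let $U_2$ contain the remaining ones. Since $\|\Theta\|_F^2\le2m^2$, we have $\|\Theta U_2\|\le3\xi$. Choose a $w\times(3w/4)$ matrix $O$ with orthonormal columns such that $U_1^\top VO=0$.

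Apply (13) to the identity, to each coordinate vector and to $U_1$. Apply the Gaussian bound with $u=\sqrt w/20$, taking $C_1$ large. Except with probability $Cm^{-3}$, we obtain
$$\|E\|\le2\xi,\qquad\max_k\|e_k^\top E\|\le2\sqrt m,\qquad s_{\min}(X)\ge\xi/2, \tag{14}$$
$$\|U_1^\top E\|\le2\sqrt m,\qquad s_{\min}(U_1^\top EO)\ge\sqrt m/4. \tag{15}$$
For the last bound in (14), project $X$ onto a $(2m-w)$-dimensional subspace orthogonal to the range of $\Theta V+\Delta$. The projection is a Gaussian matrix, because $G$ is independent of $\Delta$. For the last bound in (15), use $\sqrt{3/4}-1/2-1/10>1/4$.

With the same probability, the initial matrix $X_0$ satisfies (14) with $E=X=X_0$, and also $s_{\min}(U_1^\top X_0)\ge\sqrt m/4$.

The rows of $\Theta$ have norm at most $\sqrt m$. By (14), the rows of $\mathrm{orth}(X)$ therefore have norm at most $3\sqrt m/(\xi/2)=\beta$. By induction and a union bound, with probability $1-C/m$ these bounds hold at every step and the algorithm does not stop early. We work on this event.

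*Contraction.* Let $U_*$ consist of the columns of $U_1$ whose eigenvalues exceed $100\xi$ in magnitude, and write $\Theta U_*=U_*D$. If there are no such columns, then (17) below is immediate. Otherwise, we construct matrices $B_t$ such that
$$U_1^\top V_tB_t=U_1^\top U_* .$$
Start with $B_0=(X_0^\top X_0)^{1/2}(U_1^\top X_0)^+U_1^\top U_*$, which has norm at most $8\sqrt m$. Given $B=B_{t-1}$, put
$$Z=B-O(U_1^\top EO)^+U_1^\top EB .$$
By (15), we have $\|Z\|\le9\|B\|$ and $U_1^\top EZ=0$. We also have $U_1^\top VZ=U_1^\top U_*$. Thus the spare columns cancel the noise along $U_1$ exactly, and
$$XZ=U_*D+R,\qquad U_1^\top R=0,\qquad\|R\|\le(3\xi+2\xi)\|Z\|\le45\xi\|B\|, \tag{16}$$
where $R=\Theta U_2U_2^\top VZ+EZ$.

Set $B_t=(X^\top X)^{1/2}ZD^{-1}$. Then $V_tB_t=U_*+RD^{-1}$. This gives the required identity, together with $\|B_t\|\le1+0.45\|B_{t-1}\|$. By the choice of $T$, we have $\|B_{T-1}\|\le3$.

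At step $T$, equation (16) gives $\|(I-V_TV_T^\top)U_*D\|\le135\xi$. All other eigenvalues of $\Theta$ have magnitude at most $100\xi$, so
$$\|\Theta(I-V_TV_T^\top)\|\le235\xi. \tag{17}$$
Finally, $X_{T+1}V_T^\top=\Theta V_TV_T^\top+EV_T^\top$ with $\|E\|\le2\xi$. This matrix is within $237\xi$ of $\Theta$, and the same bound holds for its upper right block. **Q.E.D.**

**Theorem 3** *Suppose that H1 holds, $n\le m^2$, $0<\epsilon\le1$, $0<\delta<1$, and the groups are known. Let $\kappa=(\log m)^4\sqrt{\log(2/\delta)}$. For each class below, a polynomial-time $(\epsilon,\delta)$-source private protocol publishes an estimate satisfying:*

- *(Rank constraint)* $\displaystyle\ \sup_{\theta\in\mathcal R_r}\mathbb E\,\mathrm{MSE}(\hat\theta)\le C\min\{1,\ \kappa rm/n_{\rm eff}\}$.
- *(Trace-norm constraint)* $\displaystyle\ \sup_{\theta\in\mathcal T_r}\mathbb E\,\mathrm{MSE}(\hat\theta)\le C\min\{1,\ \sqrt{\kappa rm/n_{\rm eff}}\}$.

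*If $K=1$, then a $(0,0)$-source private protocol achieves these bounds with $n$ in place of $n_{\rm eff}$ and with $\kappa=(\log m)^4$.*

*Proof:* Let $w$ be the largest multiple of $4$ not exceeding $c_2n_{\rm eff}\log m/(\kappa m)$, where $c_2$ is a small constant. If $w<C_1\log m$, then $n_{\rm eff}\le C\kappa m$, and the estimate $\hat\theta=0$ suffices. Assume from now on that $w\ge C_1\log m$.

*Leaders.* If $n_0\ge\bar\epsilon\Lambda$, use only the records of the curious agents, with one leader. Then (12) holds, and the view does not depend on the other records.

Otherwise, order the groups so that $n_1\ge\dots\ge n_K$, and choose $J$ to maximize $Jn_J^2$. Then $\Lambda^2\le(1+\log K)Jn_J^2$. Each of the first $J$ groups sends $n_J$ of its records to a leader over untapped links. Take $b=\lfloor Jn_J/(T+1)\rfloor$. Since $K\le m^2$ and $n_{\rm eff}\le3\epsilon\Lambda$, we have
$$b\ge\frac{\epsilon b}{\sqrt J}\ge\frac{c\,n_{\rm eff}}{(\log m)^{3/2}}.$$
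For small $c_2$, this gives (12). It also gives
$$w\le\frac{c_3\,\epsilon b}{m\sqrt{J\log(2/\delta)}}, \tag{18}$$
where $c_3$ can be made as small as we wish.

*Privacy.* Fix the earlier messages. Because of the row test, one record contributes a matrix of Frobenius norm at most $\sqrt2m^2\beta/b$, and it contributes to a single message. An exchange therefore shifts the means of the messages by at most $6m^2\beta/b$ in total Euclidean norm.

We use three facts from [24]. A Gaussian mechanism with sensitivity $L$ and variance $v$ has zero-concentrated privacy parameter $L^2/(2v)$. These parameters add under adaptive composition. A total parameter $\varrho$ implies (1) with $\epsilon=\varrho+2\sqrt{\varrho\log(1/\delta)}$.

Here $\varrho\le648Jm^2w^2/b^2$, so (18) gives $(\epsilon,\delta)$-source privacy. Relaying the published messages through the network is post-processing.

*Accuracy.* Suppose that $\|\tilde\theta-\theta\|\le237\xi$. For $\mathcal R_r$, let $\hat\theta$ be the rank-$r$ truncation of $\tilde\theta$. Then $\hat\theta-\theta$ has rank at most $2r$ and norm at most $474\xi$, so $\mathrm{MSE}\le Cr/w$.

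For $\mathcal T_r$, let $\hat\theta$ be the Euclidean projection of $\tilde\theta$ onto the trace-norm ball. Then
$$\|\hat\theta-\theta\|_F^2\le\langle\tilde\theta-\theta,\hat\theta-\theta\rangle\le237\xi\cdot2m\sqrt r,$$
so $\mathrm{MSE}\le C\sqrt{r/w}$.

In both cases we finally clip the entries to $[-1,1]$. This does not increase the error, and it limits the contribution of the failure event to $C/m\le C/w$. Substituting the value of $w$ gives the stated bounds.

If $K=1$, send all records to one non-curious agent, using untapped links for the protected ones. That agent shuffles the records uniformly and runs Algorithm 1 alone, with $w$ of order $n/(m\log^3m)$. The law of the view is then invariant under exchanges, and the accuracy argument is unchanged. **Q.E.D.**

## 4. EXAMPLES & CONCLUSIONS

Two examples show the limits of Theorem 1. In both, there are $K$ agents holding one bit each, and every link is tapped.

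*The exponential term is necessary.* In each of at most eight rounds, every agent publishes its bit, flipped with probability $1/(1+e^{\epsilon/2})$. The protocol stops after the first round that is not unanimous. An exchange leaves the probability of a unanimous round unchanged, and it changes that of any other round by a factor of at most $e^\epsilon$. The protocol is therefore $(\epsilon,0)$-source private.

On the all-ones input, eight rounds of ones occur with probability at least $2^{-8K}$. Changing one input bit divides this probability by $e^{4\epsilon}$. Hence $(3\epsilon,\delta')$-DP requires $\delta'\ge(1-e^{-\epsilon})2^{-8K}$.

*The limiting parameter $\epsilon$ is optimal.* Let an agent with bit $x$ publish one bit, whose odds of being $1$ are $ue^{\epsilon x}$. The normalizing constants cancel under an exchange, so this protocol is $(\epsilon,0)$-source private. Changing $x$ multiplies the probability of publishing $1$ by $e^\epsilon(1+u)/(1+ue^\epsilon)$, which tends to $e^\epsilon$ as $u\to0$. Thus no fixed DP parameter below $\epsilon$ can be guaranteed with $\delta'\to0$ as $K\to\infty$.

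We close with the two threats discussed in [1]. Against an eavesdropper who reads all links among $N\ge2$ agents with equal shares, (6) becomes
$$n_{\rm eff}=n\min\{1,\ \bar\epsilon/\sqrt N\}.$$
This reaches $n$ only when $e^\epsilon\ge N$. Against one curious agent whose removal disconnects the network, we have $n_{\rm eff}\le n_0+\bar\epsilon n$, even if only a single leaf is cut off.

These results do not contradict the convergence theorem of [1]. They show that, once the observer separates the agents, no choice of random projections or other messages gives source privacy with an error below the floor of Theorem 2. Gaussian noise reaches that floor up to logarithmic factors. We leave open the removal of these factors, and the design of one optimal protocol when the tapped links are unknown.

## 5. REFERENCES

[1] H.-T. Wai, A. Scaglione, J. Lafond, and E. Moulines, "Fast and privacy preserving distributed low-rank regression," in *ICASSP*, 2017.

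[2] C. Dwork, F. McSherry, K. Nissim, and A. Smith, "Calibrating noise to sensitivity in private data analysis," in *TCC*, 2006.

[3] A. Hevia and D. Micciancio, "An indistinguishability-based characterization of anonymous channels," in *PETS*, 2008.

[4] M. Backes, A. Kate, P. Manoharan, S. Meiser, and E. Mohammadi, "AnoA: A framework for analyzing anonymous communication protocols," in *CSF*, 2013.

[5] D. Chaum, "The dining cryptographers problem: Unconditional sender and recipient untraceability," *J. Cryptology*, vol. 1, 1988.

[6] Y. Ishai, E. Kushilevitz, R. Ostrovsky, and A. Sahai, "Cryptography from anonymity," in *FOCS*, 2006.

[7] J. Brody, S. K. Jakobsen, D. Scheder, and P. Winkler, "Cryptogenography," in *ITCS*, 2014.

[8] Ú. Erlingsson, V. Feldman, I. Mironov, A. Raghunathan, K. Talwar, and A. Thakurta, "Amplification by shuffling: From local to central differential privacy via anonymity," in *SODA*, 2019.

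[9] T.-H. H. Chan, E. Shi, and D. Song, "Optimal lower bound for differentially private multi-party aggregation," in *ESA*, 2012.

[10] J. Duchi and R. Rogers, "Lower bounds for locally private estimation via communication complexity," in *COLT*, 2019.

[11] T. T. Cai, A. Chakraborty, and L. Vuursteen, "Optimal federated learning for nonparametric regression with heterogeneous distributed differential privacy constraints," preprint, 2024.

[12] Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar, "An information statistics approach to data stream and communication complexity," *J. Comput. Syst. Sci.*, vol. 68, 2004.

[13] T. S. Jayram, "Hellinger strikes back: A note on the multi-party information complexity of AND," in *APPROX-RANDOM*, 2009.

[14] M. Braverman, A. Garg, T. Ma, H. L. Nguyen, and D. P. Woodruff, "Communication lower bounds for statistical estimation problems via a distributed data processing inequality," in *STOC*, 2016.

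[15] V. Koltchinskii, K. Lounici, and A. B. Tsybakov, "Nuclear-norm penalization and optimal rates for noisy low-rank matrix completion," *Ann. Statist.*, vol. 39, 2011.

[16] P. Jain, O. Thakkar, and A. Thakurta, "Differentially private matrix completion revisited," in *ICML*, 2018.

[17] S. Chien, P. Jain, W. Krichene, S. Rendle, S. Song, A. Thakurta, and L. Zhang, "Private alternating least squares: Practical private matrix completion with tighter rates," in *ICML*, 2021.

[18] M. Hardt and E. Price, "The noisy power method: A meta algorithm with applications," in *NIPS*, 2014.

[19] M.-F. Balcan, S. S. Du, Y. Wang, and A. W. Yu, "An improved gap-dependency analysis of the noisy power method," in *COLT*, 2016.

[20] J. Nicolas, C. Sabater, M. Maouche, M. Coates, and S. Ben Mokhtar, "Differentially private and decentralized randomized power method," arXiv:2411.01931.

[21] T. d'Orsi and G. Novikov, "Tight differentially private PCA via matrix coherence," arXiv:2510.26679.

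[22] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, vol. 12, 2012, Theorem 1.6.

[23] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001, Theorem II.13.

[24] M. Bun and T. Steinke, "Concentrated differential privacy: Simplifications, extensions, and lower bounds," in *TCC*, 2016.
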